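# Ordinal Continuity and the Uniqueness of Single Linkage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Single linkage is the only isotone idempotent cluster method whose image is the set of ultrametrics. For methods whose clusters depend only on the ranking of the input, we show that the single-linkage clusters are still forced when isotonicity is replaced by a Lipschitz constant below 2 in the maximum norm. If the method is defined on all finite sets and also respects the substitution of a tight group for an object, a Lipschitz constant $o(p)$ on $p$ objects suffices. Both bounds are sharp, and both have counterparts for approximately isotone methods.

# 1 Introduction

The axioms of Jardine and Sibson [10] leave single linkage as the only hierarchical cluster method, and their continuity axiom was long blamed for this. Janowitz ([8], Theorem 3.8) showed that continuity is not needed: an idempotent isotone method whose image is the set of ultrametrics must be single linkage. He also argued that data with only ordinal significance call for an ordinal form of continuity, which he defined and proposed for further study.

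Isotonicity is a strong numerical requirement, and it persists in later work. The uniqueness theorems of Carlsson and Mémoli [2] and of Culbertson, Guralnik and Stiller [4] assume functoriality, which includes it. It also follows from continuity together with monotone equivariance ([7]; [8], Remark 4.4). Martínez-Pérez [12] proves that certain modifications of single linkage are unstable, but only within a prescribed class of linkage algorithms. In the other direction, Kuroda, Dreveton, Grossglauser and Thiran [11] construct uncountably many methods that recover the clusters of ultrametrics and satisfy hierarchical versions of Kleinberg's axioms.

We determine how far isotonicity can be relaxed for ordinal methods. Let $F$ be idempotent, with image the ultrametrics on $p$ objects, and suppose that the clusters of $F(d)$ depend only on the ranking of the values of $d$. No equivariance is required of the levels at which those clusters form. Let $\lambda$ be the Lipschitz constant of $F$ for the maximum metric $\Delta_0$, and let $\kappa$ be the least constant for which

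$$d\le d'\Longrightarrow F(d)\le F(d')+\kappa\,\Delta_0(d,d').$$

Isotonicity is the case $\kappa=0$. We prove three things about such methods.

1. If $\kappa<1/2$ or $\lambda<2$, then $F$ has exactly the single-linkage clusters on every input (Theorem 3.5). For $p\ge4$ neither constant can be improved.
2. Suppose that $F$ is defined on all finite sets, and that replacing an object by a tight group creates no clusters besides the evident ones. Then a bound $o(p)$ on either $\kappa$ or $\lambda$ gives the same conclusion, as does a modulus of continuity independent of the set (Theorem 4.6).
3. The order $o(p)$ cannot be improved. For $p\ge3$, every ordinally continuous rule that recovers the clusters of ultrametrics is realized by such an $F$ with $\lambda\le p-2+\varepsilon$ and $\kappa\le(p-3)/2+\varepsilon$. For the complete-linkage clusters common to all ways of breaking ties, the constants $p-2$ and $(p-3)/2$ are exact (Theorems 5.3 and 5.5).

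The second statement comes from our main result, Theorem 4.5, which concerns the clusters alone. It says that an ordinally continuous rule respecting substitution either is single linkage, or produces trees whose error of fit can exceed the optimum by a factor proportional to $p$. The idea is that one departure from single linkage can be nested inside copies of itself. Ordinal continuity then erases the boundaries between the copies, and their errors add up.

Section 2 fixes notation. Section 3 treats a fixed set of objects, Section 4 lets the set vary, and Section 5 shows that the bounds are sharp. General background may be found in [9].

# 2 Background Material

Let $P$ be a finite set with $p\ge 2$ elements. A *pair* is a two-element subset of $P$, and a *dissimilarity coefficient* (DC) is a nonnegative function on the pairs. Thus adding a constant to a DC does not affect the diagonal. We write $C(P)$ for the DCs and $U(P)$ for the *ultrametrics*, which satisfy $u(a,b)\le\max\{u(a,c),u(c,b)\}$. We put $\Delta_0(d,d')=\max_e|d(e)-d'(e)|$. A DC is *tie-free* if its values are distinct.

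A reflexive symmetric relation is identified with a *graph*, that is, a set $R$ of pairs. Its transitive closure is $\overline R$, and $d_R$ is the DC equal to $0$ on $R$ and $1$ elsewhere. A graph is *proper* if it is neither empty nor complete. For real $h$ put

$$Td(h)=\{e:d(e)\le h\},\qquad T^-d(h)=\{e:d(e)<h\}.$$

The graphs $Td(h)$ are the *thresholds* of $d$, and each $T^-d(h)$ is among them. We call $R$ *admissible* for $d$ if $T^-d(h)\subseteq R\subseteq Td(h)$ for some $h$.

As in [8], $d\precsim d'$ means that $d(e)<d(f)$ implies $d'(e)<d'(f)$. We then say that $d'$ *refines* $d$. *Weak order equivalence*, $d\sim_w d'$, means that each refines the other. The first two parts of the next lemma are from [8], Lemmas 5.5 and 5.2.

**Lemma 2.1** (1) *$d\precsim d'$ if and only if every threshold of $d$ is a threshold of $d'$.*

(2) *Every DC sufficiently close to $d$ refines $d$.*

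(3) *If $R$ is admissible for $d$, then $d+d_R$ refines both $d$ and $d_R$.*

**Proof:** A graph is a threshold of $d$ exactly when all values of $d$ on it are smaller than all values off it. This gives (1). Part (2) holds because finitely many strict inequalities survive a small perturbation. For (3), admissibility ensures that $d$ and $d_R$ never order two pairs in strictly opposite ways. ∎

The *single-linkage ultrametric* $s_d$ is defined by $Ts_d(h)=\overline{Td(h)}$. Equivalently, $s_d(a,b)$ is the minimum, over paths from $a$ to $b$, of the largest value of $d$ on the path. It is the largest ultrametric below $d$. The path formula shows that $d\mapsto s_d$ is isotone and 1-Lipschitz, and that it commutes with increasing transformations of the values.

Two sets *cross* if they meet and neither contains the other. A *tree* on $P$ is a family of nonempty subsets that contains $P$ and the singletons and has no crossing members. The components of all thresholds of $d$ form the *single-linkage tree* $S(d)$. For an ultrametric $u$, the members of $S(u)$ are its *clusters*, and $u$ is *carried* by a tree $\mathcal T$ if $S(u)\subseteq\mathcal T$. We write $e^{\mathcal T}$ for the smallest member of $\mathcal T$ containing the pair $e$.

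**Lemma 2.2** *A DC $v$ is an ultrametric carried by $\mathcal T$ if and only if $v(f)\le v(e)$ whenever $f\subseteq e^{\mathcal T}$. If $v$ and $w$ are both carried by $\mathcal T$, then so is $v+w$, and $S(v+w)=S(v)\cup S(w)$.*

**Proof:** If $v$ is carried by $\mathcal T$, the class of $Tv(v(e))$ containing $e$ belongs to $\mathcal T$, so it contains $e^{\mathcal T}$. This gives the inequalities.

Conversely, the inequalities say that $v(e)=\hat v(e^{\mathcal T})$ for an isotone function $\hat v$ on the nonsingleton members of $\mathcal T$. Then $Tv(h)$ is an equivalence relation whose nonsingleton classes are the maximal members with $\hat v\le h$. A nonsingleton member $A\ne P$ is thus a cluster of $v$ exactly when $\hat v$ is smaller at $A$ than at its parent. The assertion about sums follows. ∎

To measure errors of fit, put

$$\eta(d)=\Delta_0(d,s_d),\qquad \eta(d,\mathcal T)=\max\{d(f)-d(e):f\subseteq e^{\mathcal T}\}.$$

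The next lemma is standard; see [5] and [3].

**Lemma 2.3** *The distance from $d$ to $U(P)$ is $\eta(d)/2$, and it is attained at $s_d+\eta(d)/2$. The distance from $d$ to the ultrametrics carried by $\mathcal T$ is $\eta(d,\mathcal T)/2$.*

**Proof:** If $u\in U(P)$ and $\Delta_0(d,u)=r$, then $\Delta_0(s_d,u)\le r$, so $\eta(d)\le2r$. Attainment follows from $s_d\le d\le s_d+\eta(d)$. For the second assertion, Lemma 2.2 gives the lower bound. It also shows that

$$v(e)=\min\{d(g):e\subseteq g^{\mathcal T}\}+\eta(d,\mathcal T)/2$$

is carried by $\mathcal T$, and this $v$ attains the bound. ∎

**Lemma 2.4** *Let $\mathcal T$ be a tree containing $S(d)$, and let $A\in\mathcal T\setminus S(d)$. Then $A$ crosses a component of some graph $R$ admissible for $d$. If $d$ is an ultrametric, $R$ can be taken to be an equivalence relation.*

**Proof:** Let $h$ be least such that $A$ lies in one component $D$ of $Td(h)$. No component of $T^-d(h)$ contains or crosses $A$, so $A$ is a union of at least two of them. Since $A\neq D$, some pair $g\in Td(h)$ joins $A$ to $D\setminus A$. In $R=T^-d(h)\cup\{g\}$, the component containing $g$ crosses $A$. If $d$ is an ultrametric, then $\overline R\subseteq Td(h)$, and we may use $\overline R$. ∎

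# 3 Weakening the Isotone Axiom

We call an idempotent map $F:C(P)\to C(P)$ with image $U(P)$ a *retraction*. Equivalently, $F$ takes ultrametric values and fixes every ultrametric. A *tree rule* $H$ assigns a tree $H(d)$ on $P$ to each $d\in C(P)$. Each retraction has a tree rule $H_F(d)=S(F(d))$, which records the clusters and forgets their levels. We consider three conditions on tree rules.

*Condition* 1. *Order invariance.* If $d\sim_w d'$, then $H(d)=H(d')$.

*Condition* 2. *Ordinal continuity.* If $d\precsim d'$, then $H(d)\subseteq H(d')$.

*Condition* 3. *Exactness.* $S(u)\subseteq H(u)$ for every ultrametric $u$.

The first adapts the invariance requirements of Sibson [14] and Janowitz [8]. The second, which implies the first, says that breaking ties never destroys a cluster. The third is a form of the exactness axiom of [11], and every $H_F$ satisfies it.

Janowitz calls $F$ *order continuous* if $d\precsim d'$ implies $F(d)\precsim F(d')$. By Lemma 2.1(1), $H_F$ is then ordinally continuous. Condition 2 asks less, since it ignores the order in which disjoint clusters form.

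**Definition 3.1** For a retraction $F$, let $\lambda(F)$ be its Lipschitz constant with respect to $\Delta_0$. Its *defect* $\kappa(F)$ is the least $\kappa\ge0$ such that $F(d)\le F(d')+\kappa\Delta_0(d,d')$ whenever $d\le d'$. Either quantity is $\infty$ if no finite constant exists.

**Lemma 3.2** *Let the retraction $F$ be continuous or have finite defect. If $H_F$ is order invariant, it is ordinally continuous. If $F$ preserves weak order equivalence, it is order continuous.*

**Proof:** Fix $d$. We first find $t>0$ such that $F$ is continuous at $d+t$. Only the case $\kappa=\kappa(F)<\infty$ needs an argument. The finitely many functions $t\mapsto F(d+t)(e)+\kappa t$ are nondecreasing, so they have a common point of continuity $t>0$. If $\Delta_0(c,d+t)\le\delta<t$, then

$$F(d+t-\delta)-2\kappa\delta\le F(c)\le F(d+t+\delta)+2\kappa\delta .$$

Hence $F$ is continuous at $d+t$.

Now let $d\precsim d'$. We have $d+t\sim_w d$ and $d+t+\varepsilon d'\sim_w d'$ for all $\varepsilon>0$. For small $\varepsilon$, Lemma 2.1(2) gives $F(d+t)\precsim F(d+t+\varepsilon d')$. Both assertions follow. ∎

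**Lemma 3.3** *Let $H$ be ordinally continuous.*

(1) *If $R$ is admissible for $d$, no member of $H(d)$ crosses a member of $H(d_R)$. In particular, if $H$ is exact, no member of $H(d)$ crosses a class of an equivalence relation admissible for $d$.*

(2) *If the components of every graph $R$ belong to $H(d_R)$, then $H=S$.*

(3) *If $H$ is exact, then $H(u)=S(u)$ for every ultrametric $u$.*

**Proof:** By Lemma 2.1(3), the tree $H(d+d_R)$ contains both $H(d)$ and $H(d_R)$. This proves (1). Under the hypothesis of (2) we have $S(d)\subseteq H(d)$, because $d_R\precsim d$ for each threshold $R$ of $d$. Lemma 2.4 and (1) now exclude any further member of $H(d)$. They prove (3) in the same way. ∎

The next lemma is a quantitative version of Janowitz's argument and uses the test ultrametrics of [8], Lemma 2.11. It makes no ordinal assumption, and the case $\kappa(F)=0$ is his uniqueness theorem.

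**Lemma 3.4** *Let $F$ be a retraction, $d$ a DC, and $r=\max d-\min d$. If $\kappa(F)$ is finite, then $\Delta_0(F(d),s_d)\le\kappa(F)r$. If $\lambda(F)$ is finite and $\min d\ge r/2$, then $\Delta_0(F(d),s_d)\le(\lambda(F)-1)r/2$.*

**Proof:** For a pair $e$, let $u_e$ equal $d(e)$ at $e$ and $\max d$ elsewhere. This is an ultrametric, and both $u_e-d$ and $d-s_d$ have values in $[0,r]$. Since $F$ fixes $u_e$ and $s_d$, we obtain

$$s_d(e)-\mu r\le F(d)(e)\le d(e)+\mu r \tag{3.1}$$

with $\mu=\kappa(F)$. If $\min d\ge r/2$, then $u_e-r/2$ and $s_d+r/2$ are ultrametrics within $r/2$ of $d$. Comparison with them gives (3.1) with $\mu=(\lambda(F)-1)/2$. Finally, an ultrametric below $d+\mu r$ lies below $s_{d+\mu r}=s_d+\mu r$. ∎

**Theorem 3.5** *Let $F$ be a retraction with $H_F$ order invariant. If $\kappa(F)<1/2$ or $\lambda(F)<2$, then $H_F=S$. If in addition $F$ preserves weak order equivalence, then $F(d)\sim_w s_d$ for every $d$.*

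**Proof:** For any graph $R$, Lemma 3.4 gives $\Delta_0(F(1+d_R),1+d_{\overline R})<1/2$. Hence $\overline R$ is the threshold of $F(1+d_R)$ at $3/2$, and the components of $R$ belong to $H_F(1+d_R)=H_F(d_R)$. Lemmas 3.2 and 3.3(2) give $H_F=S$.

Suppose that $F$ preserves weak order equivalence. It is then order continuous by Lemma 3.2. If $R$ is a threshold of a DC $c$, then $1+d_R\precsim c$, so $\overline R$ is a threshold of $F(c)$. In particular, every threshold of $s_d$ is a threshold of $F(d)$.

Suppose that $F(d)$ had a further threshold $E$. Its thresholds form a chain, so

$$\overline{T^-d(h)}\subsetneq E\subsetneq\overline{Td(h)}$$

for some $h$. Choose $g\in Td(h)\setminus E$ and put $R=T^-d(h)\cup\{g\}$. The relation $\overline R$ merges just two classes of $\overline{T^-d(h)}$ and is not contained in $E$, so it is incomparable with $E$. But Lemma 2.1(3) makes both $\overline R$ and $E$ thresholds of $F(d+d_R)$, a contradiction. ∎

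# 4 Substitution and Uniform Continuity

A method used in practice applies to sets of every size. We relate its outputs on different sets by one condition. On a singleton there is just one DC and one tree.

Let $q:P\to Q$ be a surjection with a fibre $B$, all other fibres being singletons. We say that $d\in C(P)$ arises from $c\in C(Q)$ by *substitution* if $d(g)=c(qg)$ for every pair $g\not\subseteq B$, and all values of $d$ on pairs in $B$ are smaller than all values of $c$. Thus one object has been replaced by a tight group whose members look identical from outside.

*Condition* 4. *Substitution.* In this situation, every member of $H(d)$ either belongs to $H(d|_B)$ or equals $q^{-1}(A)$ for some $A\in H(c)$.

The case $|B|=1$ says that labels are irrelevant. The condition is related to the point proportion admissibility of Fisher and Van Ness [6], which concerns exact duplicates. Single linkage satisfies it, since its thresholds first build up $B$ and then follow those of $c$. So does complete linkage (Lemma 5.4).

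**Definition 4.1** The *fit ratio* $\rho(H)$ of a tree rule on $P$ is the least $\rho\ge0$ such that $\eta(d,H(d))\le\rho\,\eta(d)$ for all $d$, or $\infty$ if there is none. For a rule on all finite sets satisfying Condition 4, it depends only on $p$ and is written $\rho_p(H)$.

By Lemma 2.3, the fit ratio compares the best assignment of levels to $H(d)$ with the best ultrametric of all. Since $S(d)$ carries $s_d+\eta(d)/2$, we have $\rho(S)\le1$.

The definition is numerical, but the ratio has a purely ordinal description. For $x<y$, let $N_d(x,y)$ be the least number of intervals $[s_d(g),d(g)]$, with $g$ a pair, needed to cover $[x,y]$, or $\infty$ if there is no such cover. Put $N_d(x,y)=0$ for $y\le x$.

**Lemma 4.2** *If $H$ is order invariant, then $\rho(H)$ is the maximum of $N_d(d(e),d(f))$ over all $d$ and all pairs $e,f$ with $f\subseteq e^{H(d)}$. In particular, it is an integer or $\infty$.*

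**Proof:** Each interval has length at most $\eta(d)$, so $\rho(H)$ is at most this maximum.

Conversely, let $j$ be an integer with $1\le j\le N_d(d(e),d(f))$, and put $\theta(h)=\min\{j,N_d(d(e),h)\}$. This function is nondecreasing. Adding one interval to a cover shows that $\theta(d(g))\le\theta(s_d(g))+1$ for every pair $g$. The DC $d'=\theta\circ d+\varepsilon d$ is a strictly increasing transform of $d$. Hence $H(d')=H(d)$ and $\eta(d')\le1+\varepsilon\eta(d)$, while $d'(f)-d'(e)\ge j$. Letting $\varepsilon\to0$ gives $\rho(H)\ge j$. ∎

**Lemma 4.3** *For a retraction $F$, we have $\rho(H_F)\le\lambda(F)+1$ and $\rho(H_F)\le2\kappa(F)+2$. If $H_F$ is order invariant, and $\delta,\varepsilon>0$ are such that $\Delta_0(d,d')\le\delta$ implies $\Delta_0(F(d),F(d'))\le\varepsilon$, then $\rho(H_F)\le1+\varepsilon/\delta$.*

**Proof:** By Lemma 2.3, $\eta(d,H_F(d))\le2\Delta_0(d,F(d))$. We may assume that $\eta=\eta(d)>0$. Comparison with the fixed point $s_d+\eta/2$ gives $\Delta_0(d,F(d))\le(\lambda(F)+1)\eta/2$. Comparison with the fixed points $s_d$ and $s_d+\eta$ gives

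$$s_d-\kappa(F)\eta\le F(d)\le s_d+\eta+\kappa(F)\eta,$$

so $\Delta_0(d,F(d))\le(\kappa(F)+1)\eta$. For the last assertion, order invariance lets us rescale $d$ so that $\eta=2\delta$. Comparison with $s_d+\delta$ then gives $\Delta_0(d,F(d))\le\delta+\varepsilon$. ∎

We next reduce any departure from single linkage to a standard form.

**Lemma 4.4** *Let $H\ne S$ be an exact, ordinally continuous tree rule on $Q$. Then there is a graph $R$ with a component $C$, $1<|C|<|Q|$, such that the only members of $H(d_R)$ meeting $C$ are $Q$ and singletons.*

**Proof:** By Lemma 3.3(2), some graph $R$ has a component $C\notin H(d_R)$. Necessarily $1<|C|<|Q|$. Let $A\in H(d_R)$ meet $C$, with $|A|\ge2$.

For each $g\in R$, the graph $\{g\}$ is an equivalence relation admissible for $d_R$ at level $0$. By Lemma 3.3(1), $A$ contains $g$ whenever it meets $g$. So $A$ is a union of components of $R$, and $A\supsetneq C$.

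Suppose that $A\ne Q$. The equivalence relation with classes $A\setminus C$ and $C\cup(Q\setminus A)$ contains $R$, so it is admissible for $d_R$ at level $1$. Its second class crosses $A$, contrary to Lemma 3.3(1). ∎

**Theorem 4.5** *Let $H$ be a tree rule on all finite sets that is ordinally continuous and satisfies Condition* 4*. If $H$ differs from $S$ on a set of $m$ objects, then*

$$\rho_p(H)\ge\left\lfloor\frac{p-1}{m-1}\right\rfloor\qquad\text{for every }p\ge m.$$

*Consequently, $H=S$ if and only if $\liminf_{p\to\infty}\rho_p(H)/p=0$.*

**Proof:** Let $H\ne S$ on $Q$, where $|Q|=m$. Let $|P|=p\ge m$ and $k=\lfloor(p-1)/(m-1)\rfloor$. We may assume that $\rho_p(H)<\infty$.

*Step 1: exactness.* For $u\in U(P)$ we have $\eta(u)=0$, hence $\eta(u,H(u))=0$. By Lemma 2.2, $H$ is exact on $P$.

Now let $u\in U(Q)$. Substitute into $u+1$ a group $B$ of $p-m+1$ objects at mutual dissimilarity $0$. This gives an ultrametric $u'$ on $P$. For a nonsingleton $A\in S(u)$, the set $q^{-1}(A)$ belongs to $S(u')\subseteq H(u')$ and is not contained in $B$. Condition 4 gives $A\in H(u+1)=H(u)$. So $H$ is exact on $Q$ as well.

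*Step 2: the nested input.* Take $R$ and $C$ from Lemma 4.4. Choose a pair $\{x,y\}\in R$ inside $C$, and an element $z\in Q\setminus C$. Choose nonempty sets

$$P_0\subset P_1\subset\cdots\subset P_k=P,\qquad|P_i\setminus P_{i-1}|=m-1 .$$

Let $q_i:P_i\to Q$ send $P_{i-1}$ to $x$ and the remaining objects bijectively onto $Q\setminus\{x\}$. Write $y_i,z_i$ for the objects sent to $y,z$. For a pair $g$, let $\sigma(g)$ be the least $i$ with $g\subseteq P_i$. Then $\sigma$ is an ultrametric.

Let $d$ and $d'$ vanish on the pairs in $P_0$. For $\sigma(g)=i\ge1$ put

$$d(g)=i+d_R(q_ig),\qquad d'(g)=i+\tfrac12d_R(q_ig).\tag{4.1}$$

Since $\sigma\le d\le\sigma+1$, we have $\eta(d)\le1$. Since $d=\lceil d'\rceil$, we have $d\precsim d'$, and therefore $H(d)\subseteq H(d')$. Fix $a\in P_0$ and put $e=\{a,y_1\}$. We shall show that $e^{H(d)}=P$.

*Step 3: every member of $H(d')$ containing $e$ is one of $P_1,\dots,P_k$.* The restriction $d'|_{P_i}$ arises from $i+\frac12d_R$ by substitution of the group $P_{i-1}$, and $H(i+\frac12d_R)=H(d_R)$. So a member of $H(d'|_{P_i})$ containing $e$ either belongs to $H(d'|_{P_{i-1}})$, or equals $q_i^{-1}(A)$ with $x\in A\in H(d_R)$. In the second case $A$ is $\{x\}$ or $Q$, so the member is $P_{i-1}$ or $P_i$. Since $e\not\subseteq P_0$, the claim follows by induction on $i$.

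*Step 4: $P_i\notin H(d)$ for $1\le i<k$.* Let $E$ be the equivalence relation whose classes are

$$C_i=q_i^{-1}(C),\qquad D_i=(P_i\setminus C_i)\cup\{y_{i+1}\},$$

and singletons. A pair with $d<i+1$ either lies in $P_{i-1}\subseteq C_i$, or lies in $P_i$ and is mapped by $q_i$ into $R$. In both cases it belongs to $E$, because $C$ is a component of $R$.

Conversely, $d\le i+1$ on all pairs in $P_i$. Also $d(b,y_{i+1})=i+1$ for every $b\in P_i$, because $\{x,y\}\in R$. Hence

$$T^-d(i+1)\subseteq E\subseteq Td(i+1).$$

The class $D_i$ crosses $P_i$, since it contains $z_i$ and $y_{i+1}$ but not $a$. Lemma 3.3(1) shows that $P_i\notin H(d)$.

Steps 3 and 4 give $e^{H(d)}=P$. For $f=\{a,z_k\}$ we have $d(f)=k+1$, while $d(e)=1$. Thus $\eta(d,H(d))\ge k$, and so $\rho_p(H)\ge k$. The last assertion of the theorem follows because $\rho_p(S)\le1$. ∎

**Theorem 4.6** *Let a retraction $F_P$ be given on every finite set $P$, and suppose that the resulting tree rule is order invariant and satisfies Condition* 4*. Let $\omega$ be a finite-valued function with $\omega(p)=o(p)$. Each of the following implies that $F_P(d)$ has exactly the single-linkage clusters for all $P$ and $d$:*

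(1) *$\kappa(F_P)\le\omega(|P|)$ for all $P$;*

(2) *$\lambda(F_P)\le\omega(|P|)$ for all $P$;*

(3) *the maps $F_P$ are uniformly continuous, with a common modulus of continuity.*

**Proof:** In each case the tree rule is ordinally continuous by Lemma 3.2, and its fit ratio is $o(p)$ by Lemma 4.3. Apply Theorem 4.5. ∎

**Remark 4.7** For multiplicative error the gap is exponential, even on metrics. Let $H\ne S$ be exact and satisfy the hypotheses of Theorem 4.5, and take $d$ from (4.1). In every triangle, either the largest value of $d$ occurs twice or all three values lie in some $\{i,i+1\}$. So $2^d$ is a metric, and it lies between the ultrametrics $2^\sigma$ and $2\cdot2^\sigma$. But any ultrametric $v$ carried by $H(2^d)=H(d)$ has $v(f)\le v(e)$. Hence $v\le2^d\le Mv$ requires $M\ge2^k$.

**Example 4.8** In Theorem 4.5, ordinal continuity cannot be weakened to order invariance. Call a set *tight* if every pair inside it has a smaller value than every pair leaving it. Singletons and $P$ are tight. Obtain $H(d)$ from $S(d)$ by deleting each member that is not tight but whose children in $S(d)$ are all tight.

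This rule is order invariant. It satisfies Condition 4, because substitution preserves children and tightness, both inside the group and for preimages of nonsingleton sets, and the group itself is tight. It differs from $S$ at $d_R$ when $R$ is a path on three objects together with an isolated fourth object.

Nevertheless $\rho_p(H)\le2$. Let $A=e^{S(d)}$. If $A$ is retained, then $d\le d(e)+\eta(d)$ on $A$. If $A$ is deleted, its parent is retained. The parent forms at the smallest value leaving $A$, and this is at most $s_d(e)+\eta(d)$ because $A$ is not tight. So $d\le d(e)+2\eta(d)$ on the parent.

# 5 Single Linkage versus Complete Linkage

We now construct retractions with prescribed clusters. The device of giving each cluster a weight that vanishes continuously as the cluster disappears is familiar from [13] and [1]. Here the weights must also be chosen to give the best constants.

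For a proper equivalence relation $E$, put

$$\alpha_E(d)=\max_{e\in E}s_d(e),\qquad\beta_E(d)=\min_{e\notin E}d(e),\qquad\gamma_E(d)=\max_{e\in E}d(e),$$

$$t_E(d)=\tfrac12\max\bigl\{0,\ \min\{\beta_E(d),\gamma_E(d)\}-\alpha_E(d)\bigr\}.$$

For a family $\Pi$ of proper equivalence relations, define

$$G_\Pi(d)=s_d+\sum_{E\in\Pi}t_E(d)\,(1-2d_E).\tag{5.1}$$

**Lemma 5.1** *The map $G_\Pi$ is an order continuous retraction. The thresholds of $G_\Pi(d)$ are those of $s_d$, except for the members of $\Pi$ that are not thresholds of $d$. If every chain in $\Pi$ has at most $\ell$ members, then $\lambda(G_\Pi)\le1+\ell$ and $\kappa(G_\Pi)\le\ell/2$.*

**Proof:** A path between different classes of $E$ uses a pair outside $E$, so $\beta_E=\min_{e\notin E}s_d(e)$. Hence $E$ is a threshold of $s_d$ exactly when $\alpha_E<\beta_E$, and $t_E=0$ otherwise. Summing over the proper thresholds of $s_d$, we have

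$$s_d=\min d+\sum_E(\beta_E-\alpha_E)\,d_E .$$

Note that $\alpha_E\le\gamma_E$. Formula (5.1) therefore adds a nonnegative constant to this expression and, for those $E$ that lie in $\Pi$, changes the coefficient of $d_E$ to $\max\{0,\beta_E-\gamma_E\}$. This coefficient is positive exactly when $E$ is a threshold of $d$. So $G_\Pi(d)$ is an ultrametric with the stated thresholds, and order continuity follows from Lemma 2.1(1). If $d$ is an ultrametric, then $\gamma_E=\alpha_E$ for all $E$, so $G_\Pi(d)=d$.

The functions $\alpha_E$ and $\min\{\beta_E,\gamma_E\}$ are isotone and 1-Lipschitz. Thus $|t_E(d)-t_E(d')|$ is at most $\Delta_0(d,d')$, and at most half of this when $d\le d'$.

All these functions are piecewise affine. Cut the segment from $d$ to $d'$ into finitely many pieces on which every $t_E$ is affine. A function $t_E$ that is not identically zero on a piece is positive at its midpoint, so the corresponding relations $E$ form a chain. At most $\ell$ terms of the sum in (5.1) therefore contribute on each piece. Since single linkage is isotone and 1-Lipschitz, both bounds hold between the endpoints of each piece. Adding over the pieces completes the proof. ∎

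**Example 5.2** Let $p\ge4$, and let $\Pi$ consist of the equivalence relations with two classes. Then $\lambda(G_\Pi)\le2$ and $\kappa(G_\Pi)\le1/2$. Choose a tie-free $d$ whose $p-2$ smallest values lie on a path through $P\setminus\{z\}$, and whose largest value joins the ends of that path. Then $P\setminus\{z\}$ is a cluster of $s_d$ but not of $G_\Pi(d)$.

So both constants in Theorem 3.5 are sharp. Using this method on every set shows that Condition 4 cannot be omitted from Theorem 4.6.

**Theorem 5.3** *Let $H$ be an exact, ordinally continuous tree rule on a set of $p\ge3$ objects. Then $\rho(H)\le p-2$. For every $\varepsilon>0$ there is a retraction $F$ with*

$$H_F=H,\qquad\lambda(F)\le p-2+\varepsilon,\qquad\kappa(F)\le\frac{p-3}2+\varepsilon .$$

*In particular, an order invariant tree rule on this set comes from a continuous retraction if and only if it is exact and ordinally continuous.*

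**Proof:** If an equivalence relation $E$ is a threshold of $d$, then $d_E\precsim d$, so its classes belong to $H(d)$. We use this observation twice.

First let $f\subseteq e^{H(d)}$ and $d(e)\le h<d(f)$. Then $Td(h)$ is not an equivalence relation, for otherwise its class containing $e$ would contain $f$. So $s_d(g)\le h<d(g)$ for some $g$. Hence the nondegenerate intervals $[s_d(g),d(g)]$ cover $[d(e),d(f)]$, and one interval for each left endpoint suffices.

The ultrametric $s_d$ has at most $p-1$ values. If it has exactly $p-1$, its smallest value occurs on a single pair, whose interval is degenerate. In either case at most $p-2$ intervals are needed, and Lemma 4.2 gives $\rho(H)\le p-2$.

Next let $\Pi$ consist of the equivalence relations with between $2$ and $p-2$ classes, so that we may take $\ell=p-3$. A proper threshold of $s_d$ outside $\Pi$ is a single pair, and is then also a threshold of $d$. So the thresholds of $G_\Pi(d)$ are precisely those thresholds of $d$ that are equivalence relations. These are the relations kept by the discontinuous method of [8], Example 5.12. By our observation, $H(d)$ carries $G_\Pi(d)$.

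For $A\subset P$ with $1<|A|<p$, let $[A]$ be the graph of all pairs in $A$. Let $w_A(d)$ be the $\Delta_0$-distance from $d$ to

$$U(P)\cup\{c:A\notin H(c)\}.$$

This set is closed, by Lemma 2.1(2) and ordinal continuity. So $w_A$ is 1-Lipschitz, and $w_A(d)>0$ exactly when $d\notin U(P)$ and $A\in H(d)$. Put

$$F(d)=G_\Pi(d)+\varepsilon2^{-p}\sum_Aw_A(d)\,d_{[A]} .$$

For $d\notin U(P)$, Lemma 2.2 shows that $F(d)$ is an ultrametric with tree $H(d)$. For $d\in U(P)$ we have $F(d)=d$, whose tree is $H(d)$ by Lemma 3.3(3). The bounds follow from Lemma 5.1. The necessity in the last assertion is Lemma 3.2. ∎

These bounds are attained by a familiar rule. On a tie-free DC, *complete linkage* starts from the singletons and repeatedly merges the two groups whose largest cross dissimilarity is smallest. For an arbitrary $d$, let $K(d)$ consist of the groups that it forms on every tie-free refinement of $d$. When $d$ is tie-free, this is the usual complete-linkage tree.

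**Lemma 5.4** *The rule $K$ satisfies Conditions* 1–4*.*

**Proof:** If $d\precsim d'$, every refinement of $d'$ refines $d$. This gives Conditions 1 and 2. If an equivalence relation is a threshold of the input, all mergers within its classes precede all mergers between them. This gives Condition 3.

Let $d$ arise from $c$ by substitution of $B$. Take any tie-free refinements $b'$ of $d|_B$ and $c'$ of $c$, and add a constant to $c'$ so that its values exceed those of $b'$. Substitute $b'$ into $c'$, and break the remaining ties by a small perturbation. The result refines $d$. On it, complete linkage first builds the tree of $b'$ and then the preimage of the tree of $c'$. Since $b'$ and $c'$ were arbitrary, Condition 4 follows. ∎

**Theorem 5.5** *Let $p\ge3$. Then $\rho_p(K)=p-2$. Over all retractions $F$ on $p$ objects with $H_F=K$,*

$$\inf\lambda(F)=p-2,\qquad\inf\kappa(F)=\frac{p-3}2 .$$

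*Hence the sublinear growth conditions in Theorems* 4.5 *and* 4.6 *cannot be relaxed to $O(p)$.*

**Proof:** The upper bounds come from Theorem 5.3. For the lower bounds we use an input that makes a group grow one object at a time. Martínez-Pérez [12] uses an input of this kind to show that complete linkage, with its usual levels, is not uniformly stable near ultrametrics.

Let $P=\{a,b,y_1,\dots,y_{p-2}\}$. Give $a$ and $b$ index $0$, and give $y_i$ index $i$. Let $\sigma(g)$ be the larger index in the pair $g$, so that $\sigma$ is an ultrametric. Put $d(g)=\sigma(g)+1$ if $b\in g$, and $d(g)=\sigma(g)$ otherwise.

Break ties so that, among pairs of equal value, those containing $b$ come last. By induction, complete linkage adjoins $y_1,\dots,y_{p-2}$ to $a$ in turn, and adjoins $b$ last. So $e^{K(d)}=P$ for $e=\{a,b\}$. With $f=\{b,y_{p-2}\}$ we have $d(f)-d(e)=p-2$, while $\eta(d)\le1$. Thus $\rho_p(K)\ge p-2$.

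Now let $H_F=K$ and $v=F(d)$, so that $v(f)\le v(e)$. Note that $\sigma(e)=0$ and $\sigma(f)=p-2$. Since $\Delta_0(v,\sigma+\frac12)\le\lambda(F)/2$, we obtain $\lambda(F)\ge p-2$. Since $\sigma\le d\le\sigma+1$, we also have

$$p-2-\kappa(F)\le v(f)\le v(e)\le1+\kappa(F),$$

which gives $\kappa(F)\ge(p-3)/2$. Finally, $K\ne S$ for $p\ge4$, because $\rho_p(S)\le1$. ∎

# 6 Conclusion

For retractions with order invariant clusters, the role of continuity depends on how much of it is required. Continuity alone permits every exact, ordinally continuous tree rule, including complete linkage (Theorem 5.3). A Lipschitz constant below $2$, or a defect below $1/2$, permits only the single-linkage clusters (Theorem 3.5). Under the substitution condition, any sublinear bound on either quantity has the same effect (Theorem 4.6). Theorem 4.5 gives the underlying ordinal reason: among ordinally continuous rules satisfying that condition, single linkage has fit ratio at most $1$, while the ratio of every other rule grows at least linearly with the number of objects. These results do not apply to methods such as average linkage, whose clusters depend on more than the ranking of the data.

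# References

[1] D. Bryant and V. Berry, *A structured family of clustering and tree construction methods*, Advances in Applied Mathematics **27** (2001), 705–732.

[2] G. Carlsson and F. Mémoli, *Characterization, stability and convergence of hierarchical clustering methods*, Journal of Machine Learning Research **11** (2010), 1425–1470.

[3] V. Chepoi and B. Fichet, *$\ell_\infty$-approximation via subdominants*, Journal of Mathematical Psychology **44** (2000), 600–616.

[4] J. Culbertson, D. P. Guralnik and P. F. Stiller, *Functorial hierarchical clustering with overlaps*, Discrete Applied Mathematics **236** (2018), 108–123.

[5] M. Farach, S. Kannan and T. Warnow, *A robust model for finding optimal evolutionary trees*, Algorithmica **13** (1995), 155–179.

[6] L. Fisher and J. W. Van Ness, *Admissible clustering procedures*, Biometrika **58** (1971), 91–104.

[7] M. F. Janowitz, *Continuous L-cluster methods*, Discrete Applied Mathematics **3** (1981), 107–112.

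[8] M. F. Janowitz, *The controversy about continuity in clustering algorithms*, DIMACS Technical Report 2002-04, 2002.

[9] M. F. Janowitz, *Ordinal and Relational Clustering*, World Scientific, 2010.

[10] N. Jardine and R. Sibson, *Mathematical Taxonomy*, Wiley, New York, 1971.

[11] D. Kuroda, M. Dreveton, M. Grossglauser and P. Thiran, *Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance*, arXiv:2609.11173, 2026.

[12] A. Martínez-Pérez, *Gromov-Hausdorff stability of linkage-based hierarchical clustering methods*, arXiv:1311.5068, 2013.

[13] V. Moulton and M. Steel, *Retractions of finite distance functions onto tree metrics*, Discrete Applied Mathematics **91** (1999), 215–233.

[14] R. Sibson, *Order invariant methods for data analysis*, Journal of the Royal Statistical Society Series B **34** (1972), 311–349.
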